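# Matching Lower and Upper Bounds of Linear Regions for Networks of Any Structure, Depth and Input Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Chen and Li gave a framework for bounding the number of linear regions of ReLU networks with pooling, skip connections and residual structures. We determine how far such bounds can be improved. Let $\Pi$ be the number of sets of ReLU units that can be covered by disjoint paths from the input, and let $s$ be the size of the largest such set. For every acyclic arrangement of layers whose ReLU layers have width at least four, the maximum number $R$ of linear regions satisfies
$$112^{-s}\,\Pi\le R\le 3000^{s}\,\Pi\qquad\text{and}\qquad \Pi^{1/49}\le R\le \Pi^{13}.$$
No constant depends on the input dimension, the depth or the graph. The result rests on a more general two-sided bound for networks with arbitrary fixed weights, including shared filters and fixed pooling maps, in which a rank condition replaces the paths. The upper bound combines an adaptive counting argument with the log-concavity of matroid polynomials. The lower bound is a construction with thin spikes.

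## 1 Introduction

The number of linear regions is a standard measure of the expressiveness of a ReLU network. Most upper bounds on it are obtained layer by layer: each existing region is assumed to be cut by the next layer as finely as its dimension allows.

Xie et al. (2020) extended this method to pooling, skip connections and residual structures. They compared architectures through the resulting bounds, while noting that the underlying assumption may fail. They proved no general lower bound. This leaves open how much their bounds can be improved, and whether a gap between two bounds reflects a gap between the two networks.

We answer both questions at the exponential scale. Our contributions are the following.

- For any fixed weights, we bound the number of activation patterns by a polynomial defined through a rank condition. When the activations may have three or more breakpoints, the same polynomial gives a matching lower bound (Theorem 1).
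- For every architecture with ReLU layers of width at least four, we determine the logarithm of the maximum number of regions up to an absolute constant factor. The factor tends to one for wide layers, uniformly in the depth and the graph (Theorem 2 and Corollary 1).
- For the architectures of Xie et al., we reduce the computation to a minimum-cost flow. Their bound has the right order for U-nets. For residual blocks with bottlenecks, its exponent can be too large by a factor close to the input dimension.

## 2 Related work and preliminaries

### 2.1 Related work

For multilayer perceptrons, Montúfar et al. (2014) obtain lower bounds by folding. Raghu et al. (2017), Montúfar (2017) and Serra et al. (2018) prove layerwise upper bounds. Hinz & van de Geer (2019) unify such bounds through a family $\gamma$ of activation histograms, which Xie et al. (2020) and Hinz (2021) improve. There are also bounds for convolutional networks (Xiong et al., 2020), maxout networks (Montúfar et al., 2022), general piecewise linear activations (Goujon et al., 2022; Su & Liu, 2026) and randomly pruned layers (Cai et al., 2023). Xie et al. is the closest work, since it treats skip connections together with bottlenecks. None of these papers gives matching bounds for general graphs.

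Several of our tools are borrowed. Proposition 1 is a form of the classical link between ranks and disjoint paths (Ingleton & Piff, 1973). Lemma 1 is an adaptive version of the Sauer–Shelah–Pajor induction (see Anstee et al., 2002). Lemma 2 follows the capacity method of Gurvits (2008), as applied to matroids by Anari et al. (2021). Its inequality $bc\le 2ad$ is of the type found by Huh et al. (2022). Generic weights are used to separate activation regions as in Hanin & Rolnick (2019).

### 2.2 Notations, definitions and properties

Logarithms are to base 2. For a vector $y$ and an index set $A$, we write $y^A=\prod_{v\in A}y_v$ and $y(A)=\sum_{v\in A}y_v$.

A *network* is a finite acyclic digraph of units whose sources are the inputs $x$. Every other unit has a pre-activation, which is an affine function of the outputs of its predecessors. A *linear* unit outputs its pre-activation. A *nonlinear* unit applies to it a continuous piecewise linear function, by default $\sigma(z)=\max(z,0)$.

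Let $V$ be the set of nonlinear units. The *pattern* of an input records, for each $v\in V$, which breakpoints its pre-activation exceeds. A *linear region* is a maximal connected open set on which the output is affine. The inputs with a given pattern form a convex set on which the output is affine, so there are at most as many regions as patterns.

Fix the weights $W$. Regard $x$ and the outputs $h_v$, $v\in V$, as independent variables, and substitute for the linear units. Let $z_v$ be the linear part of the pre-activation of $v$, and put
$$g_v=h_v-\theta_vz_v,$$
where the $\theta_v$ are algebraically independent over the field generated by $W$. We write $z_B$ for the indexed family $(z_v)_{v\in B}$, and likewise $g_U$ and $h_U$. By acyclicity, $g_V$ is linearly independent for every value of $\theta$. If $z_B\cup g_U$ is independent for some value of $\theta$, then it is independent for ours.

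**Definition 1.** A set $S\subseteq V$ is *free* if $z_S\cup g_{V\setminus S}$ is linearly independent. Let $P_W(y)=\sum_{S\text{ free}}y^{|S|}$, and let $s_W$ be its degree.

**Definition 2.** A *path system* is a family of vertex-disjoint directed paths that start at inputs and end anywhere. A set $S\subseteq V$ is *covered* if it lies on a path system. It is *exactly covered* if it is the set of all nonlinear units of a path system. For a graph $G$, let $\Pi(G)$ be the number of covered sets and $s(G)$ their largest size.

We call weights *generic* if they are algebraically independent over $\mathbb Q$.

**Proposition 1.** *Every free set is covered. For generic weights the converse holds, and $z_S\cup h_{V\setminus S}$ is independent if and only if $S$ is exactly covered.*

**Definition 3.** An *architecture* $G$ is an acyclic digraph of layers with a unique source and a unique sink. The source is the input layer, of width $n_0$, and the sink is a linear output layer. Every other layer $a$ is linear or ReLU, of width $n_a$. An edge joins all units of one layer to all units of the other. Let $R(G)$ be the maximum number of linear regions over all weights and biases.

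Thus a skip connection is an extra edge, and an arbitrary pooling map of rank at most $r$ is a linear layer of width $r$.

A polynomial with nonnegative coefficients is *completely log-concave* if it and all its iterated derivatives in nonnegative directions are zero or log-concave on the positive orthant. The property is preserved by such derivatives, by setting variables to nonnegative constants, and by limits of bounded degree. Anari et al. (2021, Theorem 4.2 of the arXiv version) prove that $\sum_{I\text{ basis}}y^I$ is completely log-concave for every matroid. We need the following known consequence (compare Brändén & Huh, 2020; Eur & Huh, 2020).

**Proposition 2.** *For a matroid on $E$, both $\sum_I y^I$ and $\sum_I y^{E\setminus I}$, summed over the independent sets, are completely log-concave.*

All proofs are in the Appendix.

## 3 Main results

### 3.1 Matching bounds on the number of regions

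Let $N_k(W)$ be the maximum number of patterns of a network with weights $W$. The maximum is over all biases and all activations with at most $k$ breakpoints, which may differ between units.

**Theorem 1.** *For every network graph, all weights $W$ and all $k\ge1$,*
$$P_W(\lfloor k/3\rfloor)\le N_k(W)\le 2^{s_W}P_W(1500k).$$

Nothing is assumed about $W$, so the theorem accounts for weight sharing, fixed pooling matrices and cancellations, which the graph does not record. The upper bound also applies to max-pooling, through $\max(a,b)=a+\sigma(b-a)$.

The next theorem concerns ordinary ReLU networks. Its construction uses no units beyond those of the given architecture.

**Theorem 2.** *Let $G$ be an architecture whose ReLU layers have width at least four. Write $\Pi=\Pi(G)$ and $s=s(G)$. Then*
$$\max\{112^{-s}\Pi,\ 2^{s/7}\}\le R(G)\le 3000^s\,\Pi .$$
*In particular, $\Pi^{1/49}\le R(G)\le\Pi^{13}$.*

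In high dimension it is essential to count sets of units and not path systems. A single layer with $n$ inputs and $n$ ReLUs has $R=\Pi=2^n$, but more than $n!$ path systems.

**Corollary 1.** *If, in addition, every ReLU layer has width at least $\lambda n_0$ with $\lambda>1$, then*
$$|\log R(G)-\log\Pi|\le\frac{12}{\log\lambda}\,\log\Pi .$$

### 3.2 Computation for common network structures

A *flow* is a multiset of directed paths in the graph of layers, starting at the input layer, such that each layer $a$ is met by $f_a\le n_a$ of them. Put
$$\Lambda(G)=\max_{f}\prod_{a\text{ ReLU}}\binom{n_a}{\min(f_a,\lfloor n_a/2\rfloor)} .$$
The logarithm of each factor is concave in $f_a$. Computing $\Lambda$ is therefore a minimum-cost flow problem with convex costs, solvable in time polynomial in the number of units.

**Corollary 2.** *In Theorem 2, suppose that one directed path meets every ReLU layer, as in U-nets, residual networks and dense networks. Then $112^{-s}\Lambda\le R(G)\le 12000^s\Lambda$, and $\log R(G)=\Theta(\log\Lambda)$ with absolute constants.*

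### 3.3 Comparison with other bounds

Let all ReLU layers have width $n\to\infty$, with everything else fixed. For $n\ge n_0$ the number $s$ does not depend on $n$, and $\Pi=\Theta(n^s)$. Hence $R=\Theta(n^s)$.

**U-nets.** Take encoder layers $E_0,\dots,E_p$, followed by decoder layers $D_{p-1},\dots,D_0$, with skip connections $E_i\to D_i$. Pool to dimension $r_i$ before $E_i$, where $n_0=r_0\ge\dots\ge r_p$. At most $r_i$ disjoint paths reach $E_i$ or $D_i$. All these limits are attained together by sending $r_i-r_{i+1}$ paths along the $i$-th skip connection. Hence
$$s=r_p+2\sum_{i<p}r_i .$$
This is also the exponent in the bound of Xie et al., so that bound cannot be improved in order.

Without the skip connections, only $r_p$ paths reach each decoder layer. They therefore multiply the true maximum by $\Theta\big(n^{\sum_{i<p}(r_i-r_p)}\big)$.

**Residual blocks with bottlenecks.** Take $L$ residual blocks acting on $\mathbb R^{n_0}$. Each branch has $q$ ReLU layers followed by a linear layer of width $r\le n_0$. A path that enters a branch either meets no later branch, or leaves through one of the first $L-1$ bottlenecks. Hence $s\le q(n_0+r(L-1))$. Equality is attained by sending $r$ paths through every branch and the others through the last one. So
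$$R=\Theta\big(n^{q(n_0+r(L-1))}\big).$$
Our construction has generic weights, so changes of basis turn its skip matrices into identities.

Proposition 7 of Xie et al. restores the dimension $n_0$ after every block. For any valid $\gamma$, the histogram $\gamma_{n_0,n}$ has mass at least $\binom n{n_0}$ at indices $\ge n_0$. Their bound is therefore at least $\binom n{n_0}^{qL}$. For $r=1$ and large $L$, its exponent is almost $n_0$ times the true one, and no choice of $\gamma$ repairs this.

## 4 Discussion

The layerwise method gives each layer the largest dimension that can reach it. Theorem 2 shows that these dimensions must be supplied by a single flow. This is possible in a U-net and impossible in the residual example. It identifies one precise cause of the imperfect partitions that Xie et al. discuss.

Some restriction on the widths is necessary, since a chain of $L$ single ReLUs has $\Pi=2^L$ and $R\le3$. The upper bounds hold for all widths. A loss exponential in $s$ is also necessary in the lower bound. A perceptron with four inputs and $L$ layers of width four has $\Pi=16^L$, while the bound of Serra et al. gives $R=O(11^L)$.

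Our constants are not optimized, and we claim no numerical improvement for the networks tabulated by Xie et al. We do not know whether $R\le\Pi$ always holds.

## 5 Conclusion

Once the ReLU layers have width four, the maximum number of linear regions is polynomially equivalent to the number of covered sets, in every dimension and at every depth. No upper bound that depends only on the architecture can improve on ours by more than a factor $2^{O(s)}$.

## A Appendix

### A.1 The proof of Proposition 1

Keep a variable for each linear unit, and add the form that defines it. Then $z_S\cup g_{V\setminus S}$ is independent exactly when the resulting matrix has full row rank. This matrix has a row for each non-input unit and a column for each unit. Row $u$ is supported on the predecessors of $u$ and, if $u\notin S$, on $u$ itself.

A nonzero term of a maximal minor gives an injection $\pi$ from rows to columns, with $\pi(u)$ in the support of row $u$. The edges $\pi(u)\to u$ with $\pi(u)\ne u$ form disjoint paths that contain $S$. By injectivity, the first vertex of such a path is not fixed by $\pi$, so it is an input. If $\theta=0$, all units of $V\setminus S$ are fixed by $\pi$, so $S$ is exactly covered.

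Conversely, take a path system containing $S$. Give its edges weight 1 and all other edges weight 0. Put $\theta=1$, or $\theta=0$ if the cover is exact. Let $\pi(u)$ be the preceding vertex if $u$ is on a path, and $u$ otherwise. The columns $\pi(u)$ form a triangular matrix with diagonal entries $\pm1$. This minor is therefore nonzero for generic weights. ∎

### A.2 The proof of Proposition 2

For $j\ge|E|$, add $2j$ coloops and truncate to rank $j$. In the basis polynomials of this matroid and of its dual, set the new variables to 1. This gives
$$\sum_I\binom{2j}{j-|I|}y^I\qquad\text{and}\qquad\sum_I\binom{2j}{j-|I|}y^{E\setminus I}.$$
Divide by $\binom{2j}j$ and let $j\to\infty$. ∎

### A.3 The proof of the upper bound in Theorem 1

We first treat a ReLU network with arbitrary biases. Write $P=P_W$ and $s=s_W$. We encode each pattern by a set of units, examining the units in an adaptive order. Log-concavity then supplies an order for which few codes are possible.

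Put
$$\rho(B,U)=\operatorname{rank}(z_B\cup g_U)-|U|\ge0 .$$
This is nonincreasing and submodular in $U$. Adding a unit to $B$ raises it by 0 or 1. Also $\rho(B,V)\le s$, because any $B'$ with $z_{B'}\cup g_V$ independent is free.

A *schedule* is a decision tree that queries each unit of $V$ once on every branch, with answers *accept* and *reject*. We identify each leaf with its set $S$ of accepted units. The leaf is *admissible* if $z_B\cup g_U$ is independent at every node of its branch. Here $B$ is the set accepted so far and $U$ is the set not yet queried.

**Lemma 1.** *For every schedule, the number of patterns is at most the number of admissible leaves.*

*Proof.* We attach to each node a family in $\{0,1\}^U$, starting with all patterns at the root. When $w$ is queried, the rejecting child receives the restrictions to $U\setminus\{w\}$. The accepting child receives those restrictions that have both extensions in the parent's family. The two sizes add up to the size of the parent's family. A leaf holds at most one element, so it suffices to prove independence at each node with a nonempty family.

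Let $\tau$ belong to that family. By induction, the patterns extending $\tau$ take all $2^{|B|}$ values on $B$. Suppose that $z_B\cup(h_v-\tau_vz_v)_{v\in U}$ is dependent. Then a nontrivial combination of the pre-activations in $B$, with coefficients $c_v$, is constant on the inputs whose pattern extends $\tau$.

Among these inputs, choose one whose active units in $B$ are those with $c_v>0$, and another whose active units in $B$ are the remaining ones. Every term of the combination is nonnegative at the first input and nonpositive at the second. Whenever $c_v\ne0$, one of these inequalities is strict. This contradicts constancy. The family of forms is thus independent, and so is $z_B\cup g_U$. ∎

Let $\mathcal I$ be the set of pairs $(A,B)$ of subsets of $V$ for which $z_B\cup g_{V\setminus A}$ is independent. Define
$$F(t,r)=\sum_{(A,B)\in\mathcal I}t^Br^A,\qquad Q(\zeta,r)=\sum_{(A,B)\in\mathcal I}\zeta^{V\setminus B}r^A .$$
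Apply Proposition 2 to the matroid of the forms $z_V\cup g_V$. It shows that $Q$ is completely log-concave, and that $\log F$ is concave in $t$ for fixed $r$ and in $r$ for fixed $t$. Since $F\ge1$, the concavity extends to the closed orthant. Operations on vectors below are coordinatewise.

**Lemma 2.** *For every $\lambda\in\mathbb R_{\ge0}^V$,*
$$\inf_{r>0}F(\lambda/r,r)\le P(1500)\prod_v(1+\lambda_v/750).$$

*Proof.* By monotonicity and a limit, we may assume $\lambda>0$. Starting from $F$, eliminate the units one at a time by the replacement
$$a+bt_v+cr_v+dt_vr_v\ \longmapsto\ a+1500d .$$
Only terms with $A=B$ survive, so the final result is $P(1500)$.

On $Q$, this step applies $\partial_{\zeta_v}+1500\,\partial_{r_v}$ and sets $\zeta_v=r_v=0$. It preserves complete log-concavity. Hence at every step, for positive values of the other variables, $b+a\zeta_v+dr_v+c\zeta_vr_v$ is log-concave. If $b>0$, the Hessian of its logarithm at the origin gives $|bc-ad|\le ad$. In all cases $bc\le2ad$. By the inequality of arithmetic and geometric means,
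$$\inf_{t_vr_v=\lambda_v}(a+bt_v+cr_v+dt_vr_v)=a+d\lambda_v+2\sqrt{bc\lambda_v}\le\Big(1+\frac{\lambda_v}{750}\Big)(a+1500d).$$
Taking these infima successively proves the lemma. ∎

Given integer *levels* $\ell_v\ge1$, put $m_v=2^{-\ell_v}$ and $S^{(i)}=\{v\in S:\ell_v\ge i\}$. For $i\ge0$ define
$$\phi_i(B)=\min_{U\subseteq V}\big[\rho(B,U)+2^{i+3}m(U)\big].$$

**Lemma 3.** *For every $\delta>0$ there are levels such that, for all $S\subseteq V$,*
$$11\,m(V)+\sum_{i\ge1}\phi_i(S^{(i)})\le\log P(1500)+|S|+\delta .$$

*Proof.* The continuous function
$$\log F(\mu e^{-\alpha},512e^{\alpha})-\mu(V)$$
is convex in $\alpha\in\mathbb R^V$ and concave in $\mu\in[0,1]^V$. For each $\mu$, its infimum over $\alpha$ is at most $\log P(1500)$, by Lemma 2 and $512/750<\ln2$. Since $[0,1]^V$ is compact, the minimax theorem (Sion, 1958) lets us exchange the infimum and the maximum. So for some $\alpha$ the function is at most $\log P(1500)+\delta$ for all $\mu$.

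Round each $e^{\alpha_v}$ up to a power of two, $m_v$. Then
$$\log F(\mathbf 1_S/m,\,256m)\le\log P(1500)+|S|+\delta\qquad\text{for all }S. \tag{1}$$
As a function of one $m_v$, this value of $F$ is a constant plus $b/m_v+256cm_v$. Here $b\le c$, because deleting $z_v$ and $g_v$ preserves independence. The function is thus nondecreasing for $m_v\ge1/16$. We may therefore lower every $m_v$ to at most $1/16$ while keeping (1). This defines the levels.

Fix $S$, and evaluate $F$ at $t=\mathbf 1_S/m$ and $r=256m$. Let $p_w=r_w\partial_{r_w}\ln F$, the share of $F$ coming from pairs with $w\in A$. Enlarging $A$ preserves membership in $\mathcal I$, so
$$p_w\ge\frac{r_w}{1+r_w}\ge15m_w .$$

Take $(A,B)\in\mathcal I$ with $B\subseteq S$. Put $r'_w=r_w/p_w$ on $A$ and $r'_w=0$ elsewhere. Concavity in $r$ gives
$$\ln(t^Br'^A)\le\ln F(t,r')\le\ln F(t,r)+|A|-p(V).$$
Let $\kappa_w$ be the least nonnegative integer with $2^{-\kappa_w}\le64m_w/p_w$. Since $256/e\ge64$, we obtain
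$$\log F(t,r)\ge p(V)\log e+\ell(B)-\kappa(A). \tag{2}$$

Give $z_u$ the weight $\ell_u$ for $u\in S$, and give $g_w$ the weight $\kappa_w$. Let $K_i=\{w:\kappa_w\ge i\}$. The greedy algorithm finds an independent subset of $z_S\cup g_V$ of weight $\sum_{i\ge1}\operatorname{rank}(z_{S^{(i)}}\cup g_{K_i})$. For the corresponding pair $(A,B)$,
$$\ell(B)-\kappa(A)=\sum_{i\ge1}\rho(S^{(i)},K_i).$$
If $\kappa_w\ge1$, minimality gives $2^{\kappa_w}m_w<p_w/32$. Therefore
$$11\,m(V)+\sum_{i\ge1}2^{i+3}m(K_i)\le\Big(\frac{11}{15}+\frac12\Big)p(V)\le p(V)\log e .$$
Take $U=K_i$ in the definition of $\phi_i(S^{(i)})$, and combine these relations with (2) and (1). ∎

Fix $\delta$ and these levels. The next lemma says that, apart from some shared forms of small total cost, each $z_u$ depends only on units of total mass at most $m_u/4$.

**Lemma 4.** *There are sets $C_1\supseteq C_2\supseteq\cdots$ and $Y_1,Y_2,\dots$, empty for $i>\max_v\ell_v$, and sets $E(u)$ for $u\in V$, with the following properties.*

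*(a) For $i=\ell_u$, we have $z_u\in\operatorname{span}(z_{C_i}\cup g_{Y_i\cup E(u)})$ and $m(E(u))\le m_u/4$.*

*(b)* $\displaystyle 3m(V)+\sum_{i\ge1}\big[\rho(C_i,Y_i)+2^{i+2}m(Y_i)\big]\le s+\log P(1500)+\delta .$

*Proof.* Work downwards from the largest level. Obtain $C_i$ from $C_{i+1}$ by repeatedly adding a unit of level $i$ that raises $\phi_i$ by exactly 1, until there is none. Let $Y_i$ attain the minimum in $\phi_{i-1}(C_i)$. For each added unit, put $E(u)=\emptyset$.

Let $u$ be a unit of level $i$ that was not added. Write $f(U)=\rho(C_i,U)+2^{i+3}m(U)$, and let $U'$ attain the minimum in $\phi_i(C_i\cup\{u\})$. This minimum is less than $\min f+1$. Hence $z_u\in\operatorname{span}(z_{C_i}\cup g_{U'})$ and $f(U')<\min f+1$. Put $E(u)=U'\setminus Y_i$. The set $Y_i$ minimizes $f-2^{i+2}m$, and $f$ is submodular, so
$$2^{i+2}m(E(u))\le f(U'\cup Y_i)-f(Y_i)\le f(U')-f(U'\cap Y_i)<1 .$$
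This proves (a).

By construction, $\phi_i(C_i)=\phi_i(C_{i+1})+|C_i\setminus C_{i+1}|$. The sum in (b) is therefore
$$\sum_{i\ge1}\phi_{i-1}(C_i)=\phi_0(C_1)+\sum_{i\ge1}\phi_i(C_i)-|C_1| .$$
Taking $U=V$ gives $\phi_0(C_1)\le s+8m(V)$. Since $C_i=C_1^{(i)}$, Lemma 3 with $S=C_1$ proves (b). ∎

**The schedule.** We use rounds $0,1,2,\dots$. Put $\bar Y_i=\bigcup_{j\ge i}Y_j$. During round $i-1$, call a unit *protected* if it lies in $\bar Y_i$, or in $E(u)$ for some $u$ with $\ell_u\ge i$ that has not been rejected so far. Query unprotected units one at a time, breaking ties in a fixed order. The round ends when every unqueried unit is protected. Nothing is protected once $i>\max_v\ell_v$, so every unit is eventually queried.

Fix an admissible leaf $S$, and let $i_w$ be the round in which $w$ is queried on its branch. For $i\ge1$ put
$$U_i=\{w:i_w\ge i\},\qquad B_i=\{u\in S:i_u<i\le\ell_u\}.$$
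The set $\bar Y_i$ and the sets $E(u)$, $u\in B_i$, are protected throughout all rounds before round $i$. They therefore lie in $U_i$. By Lemma 4(a), $z_{B_i}$ lies in the span of $z_{C_i}\cup g_{U_i}$. By admissibility, $z_{B_i}\cup g_{U_i}$ is independent. Hence
$$|B_i|\le\rho(C_i,U_i)\le\rho(C_i,Y_i). \tag{3}$$

At the end of round $i-1$, every unit of $U_i$ lies in $\bar Y_i$ or in $E(u)$ for some $u\in U_i\cup B_i$. Thus $3m(U_i)\le4m(\bar Y_i)+m(B_i)$. Summing geometric series gives
$$3\sum_w2^{i_w}m_w=3m(V)+3\sum_{i\ge1}2^{i-1}m(U_i)\le3m(V)+\sum_{i\ge1}2^{i+2}m(Y_i)+|S| . \tag{4}$$

Now descend the tree at random, accepting a unit $w$ queried in round $i$ with odds $2^{i+1}m_w$ to 1. The probability of reaching $S$ satisfies
$$
\begin{aligned}
-\log\Pr[S]&=\sum_w\log(1+2^{i_w+1}m_w)+\sum_{u\in S}(\ell_u-i_u-1)\\
&\le3\sum_w2^{i_w}m_w+\sum_{i\ge1}|B_i|-|S|\\
&\le s+\log P(1500)+\delta ,
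\end{aligned}
$$
by (3), (4) and Lemma 4(b). The probabilities sum to at most 1. Lemma 1 and $\delta\to0$ show that there are at most $2^sP(1500)$ patterns.

**General activations.** Write each activation as an affine function plus a combination of at most $k$ shifted ReLUs. This gives a ReLU network whose pattern determines the original one. The ReLUs that replace one unit have pre-activations with the same linear part, so a free set $S'$ of the new network contains at most one of them.

Let $S$ be the corresponding set of original units. The forms $z_{S'}$ are independent on the common kernel of the new forms $g$ outside $S'$. On this kernel, each original unit $v\notin S$ satisfies $h_v=\tilde\theta_vz_v$ for some constant $\tilde\theta_v$. Hence $z_S\cup(h_v-\tilde\theta_vz_v)_{v\notin S}$ is independent, and $S$ is free. The new polynomial therefore has degree at most $s_W$, and its value at $1500$ is at most $P_W(1500k)$. ∎

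### A.4 The proof of the lower bound in Theorem 1

Let $q=\lfloor k/3\rfloor$, which we may assume positive. Set all biases to zero, and use the activations
$$\psi_v(z)=\theta_vz+c_v+\eta_vT\sum_{j=1}^q\max\Big(0,\ 1-\frac{|z-\tau_{v,j}|}{\varepsilon}\Big),\qquad \eta_v\in\{-1,1\}. \tag{5}$$

For each free set $S$ and each map $j:S\to\{1,\dots,q\}$, consider the following system in $(x,h)$:
$$z_v=\tau_{v,j(v)}\quad(v\in S),\qquad g_v=c_v\quad(v\notin S). \tag{6}$$
It has full row rank. Its solution of least norm is a linear function of the constants that occur in (6), and does not depend on the other constants. Choose $(\tau,c)$ outside finitely many hyperplanes. Then the $\tau_{v,j}$ are distinct, and each of these solutions satisfies
$$g_v\ne c_v\quad(v\in S),\qquad z_v\notin\{\tau_{v,1},\dots,\tau_{v,q}\}\quad(v\notin S).$$
Take $T$ larger than all the values $|g_v-c_v|$ at these solutions.

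Call $(S,j)$ *good* if its solution has $\eta_v(g_v-c_v)>0$ for all $v\in S$. For independent uniform signs, this has probability $2^{-|S|}$. We can therefore fix signs with
$$\sum_{(S,j)\text{ good}}2^{|S|}\ge P_W(q).$$

For a good pair and any $\omega\in\{-1,1\}^S$, replace the first equations of (6) by
$$z_v=\tau_{v,j(v)}+\varepsilon\omega_v\Big(1-\frac{\eta_v(g_v-c_v)}T\Big).$$
By full row rank, for small $\varepsilon$ the new system has a solution within $O(\varepsilon)$ of the old one. At this solution, $0<\omega_v(z_v-\tau_{v,j(v)})<\varepsilon$ for $v\in S$. For $v\notin S$, the value $z_v$ is at distance more than $\varepsilon$ from every $\tau_{v,j}$.

It follows that $h_v=\psi_v(z_v)$ for all $v$. By acyclicity, the solution is the actual state of the network at the input $x$. Its pattern determines $(S,j,\omega)$. We obtain at least $P_W(q)$ inputs with distinct patterns, at which no pre-activation lies on a breakpoint. ∎

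### A.5 The proof of Theorem 2

The upper bound $R\le3000^s\Pi$ follows from Theorem 1 and Proposition 1.

For the lower bounds, divide the ReLU layers into groups $\Gamma_1,\Gamma_2,\dots$, each consisting of four to seven units of one layer. For a set $\mathcal Y$ of groups, form a graph $G_{\mathcal Y}$ as follows. Make the units of the groups in $\mathcal Y$ linear, and merge every other group into one nonlinear unit.

**Lemma 5.** *For every $\mathcal Y$, we have $R(G)\ge\Pi(G_{\mathcal Y})$.*

*Proof.* Apply A.4 to $G_{\mathcal Y}$, with generic weights and $q=1$. By Proposition 1, it gives at least $\Pi(G_{\mathcal Y})$ inputs with distinct patterns.

Near these inputs, $G$ can simulate that network. For large $M$, a linear unit is $\sigma(z+M)-M$. The activation (5) is a constant plus a linear combination of
$$\sigma(z+M),\quad\sigma(z-\tau+\varepsilon),\quad\sigma(z-\tau),\quad\sigma(z-\tau-\varepsilon).$$
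Give spare units the constant pre-activation 1. At the chosen inputs, the ReLU patterns are distinct, no pre-activation of a ReLU is zero, and every ReLU layer has an active unit. These properties survive a small perturbation to generic weights.

Consider the derivative of the first output with respect to the first input. It is the sum of the weight products over all paths between them whose ReLUs are active. Every active ReLU lies on such a path, because each layer lies between the input and output layers and adjacent layers are fully connected. Distinct patterns thus give distinct polynomials in the weights, and hence distinct derivatives. The chosen inputs lie in different linear regions. ∎

Take a path system of $G$ with $s$ ReLUs, and give each path weight $1/7$. In $G_\emptyset$ this is a fractional flow with load at most 1 at every unit, and total load $s/7$ on the nonlinear units. By integrality of network flows, $G_\emptyset$ has a covered set of size at least $s/7$. All its subsets are covered, so Lemma 5 gives $R\ge2^{s/7}$.

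To obtain the factor $\Pi$ itself, we must keep linear those groups that carry several paths. The next lemma shows that one choice of such groups serves many path systems.

**Lemma 6.** *Some $\mathcal Y$ satisfies $\Pi(G_{\mathcal Y})\ge112^{-s}\Pi$.*

*Proof.* There are at least $2^{-s}\Pi$ exactly covered sets in $G$. Choose one, $S$, uniformly at random. Put $J_i=|S\cap\Gamma_i|$ and $X_i=\max(J_i,1)$. Condition on any possible values of $X_1,\dots,X_{i-1}$, and let $\nu_j$ be the number of remaining sets with $J_i=j$.

The sequence $\nu_j$ has no internal zeros. Indeed, regard each group as a single node. The conditions are then integer lower and upper bounds on the loads of a flow. An intermediate value of $J_i$ is attained by a convex combination of two flows, and hence by an integral flow, which lifts to a path system.

We next show that $\nu_{j-1}\nu_{j+1}\le\nu_j^2$. Take generic weights, and define $Q$ as in A.3 with $h$ in place of $g$. It is completely log-concave. By Proposition 1, its terms with $A=B$ correspond to the exactly covered sets. Within a ReLU layer, the incoming and the outgoing weights can be permuted separately. Whether $(A,B)$ occurs in $Q$ therefore depends only on the sizes of $A$ and $B$ in each group.

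For a group $\Gamma$ of size $n$, put $D=\sum_{v\in\Gamma}\partial_{\zeta_v}$ and $D'=\sum_{v\in\Gamma}\partial_{r_v}$. Apply one of the following operators, and then set the variables of $\Gamma$ to zero. By the symmetry just noted, the result is the sum of the coefficients of the indicated terms.

| Operator | Terms selected |
|---|---|
| $D^{n-j}D'^{\,j}/n!$ | $A\cap\Gamma=B\cap\Gamma$, of size $j$ |
| $D^{n-1}(D+D')/n!$ | $A\cap\Gamma=B\cap\Gamma$, of size at most 1 |
| $\prod_{v\in\Gamma}(\partial_{\zeta_v}+\partial_{r_v})$ | $A\cap\Gamma=B\cap\Gamma$ |

Each operator is a product of derivatives in nonnegative directions. Use the first two to impose the conditions on the groups before $\Gamma_i$, and use the third on the groups after it. This leaves a completely log-concave polynomial $f$ in the variables of $\Gamma=\Gamma_i$, with $D^{n-j}D'^{\,j}f(0)=n!\,\nu_j$.

The Hessian of a log-concave polynomial has at most one positive eigenvalue on the positive orthant, and by continuity also at the origin. Apply this to $D^{n-j-1}D'^{\,j-1}f$ in the directions of $D$ and $D'$. We get $\nu_{j-1}\nu_{j+1}\le\nu_j^2$.

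These two properties give $\nu_0\nu_{j+1}\le\nu_1\nu_j$ for $j\ge1$. Let $p$ and $p'$ be the conditional probabilities of $J_i\ge1$ and $J_i\ge2$. Summing over $j$ gives $(1-p)p'\le(p-p')p$, that is, $p'\le p^2$. The binary entropy of $p'$ is at most $2\sqrt{p'}$. Under our conditioning, the entropy of $X_i$ is therefore at most
$$2\sqrt{p'}+p'\log6\le3(p+p')\le3\,\mathbb E[J_i].$$

By the chain rule, the vector $X$ has entropy at most $3\,\mathbb E|S|\le3s$. Some value of $X$ thus has probability at least $8^{-s}$. Fix this value, and let $\mathcal Y=\{\Gamma_i:X_i\ge2\}$.

For each $S$ with this value of $X$, at most one path of its system meets any group outside $\mathcal Y$. The groups with $J_i=1$ therefore form a covered set of $G_{\mathcal Y}$. That set and $X$ determine every $J_i$, so it arises from at most $7^s$ sets $S$. Hence $\Pi(G_{\mathcal Y})\ge(2\cdot8\cdot7)^{-s}\Pi$. ∎

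Lemmas 5 and 6 give $R\ge112^{-s}\Pi$. Finally, $2^s\le\Pi$ gives $R\le3000^s\Pi\le\Pi^{13}$, and $2^s\le R^7$ gives $\Pi\le112^sR\le R^{49}$. ∎

### A.6 The proofs of Corollaries 1 and 2

A set with $j_a$ units in each ReLU layer $a$ is covered exactly when $j\le f$ for some flow $f$. Thus
$$\Pi=\sum_j\prod_a\binom{n_a}{j_a},$$
summed over these vectors $j$.

For Corollary 1, take a term with $\sum_aj_a=s$. Since $j_a\le n_0$, it is at least $\lambda^s$. Theorem 2 then gives $|\log R-\log\Pi|\le12s\le12\log\Pi/\log\lambda$.

For Corollary 2, the largest term is $\Lambda$. There are at most $s$ ReLU layers, so there are at most $\binom{2s}s\le4^s$ terms. Hence $\Lambda\le\Pi\le4^s\Lambda$, and Theorem 2 gives the two stated bounds. Since $n_a\ge4$, we have $\min(f_a,\lfloor n_a/2\rfloor)\ge2f_a/5$, and so $\Lambda\ge2^{2s/5}$. It follows that $\log R=O(\log\Lambda)$. Conversely, $\Lambda\le\Pi\le R^{49}$. ∎
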